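\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Localization Transition and Level Statistics\\ of the Threshold Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the adjacency eigenvectors and the level statistics of the threshold network model on $n$ vertices. For a class of weight distributions containing all continuous ones symmetric about half the threshold, with high probability every eigenvector with eigenvalue $\lambda\neq0,-1$ occupies $\min\{\lambda^2,n\}$ vertices, up to logarithmic factors. For smooth positive weight densities and $\log n\ll\lambda\ll n$, the energy-averaged level statistics changes from Poisson to a lattice at $\lambda\asymp\sqrt n$. In the scale-free model (exponential weights, threshold $\log n$), eigenvectors that are extended and localized on the scale of degrees coexist at $\lambda\approx n^\gamma$, $1/4<\gamma<1/2$. We find their proportions, their profiles and their joint law with the eigenvalues.
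\end{abstract}

\section{Introduction}

Attach to the vertices $1,\dots,n$ independent copies $X_1,\dots,X_n$ of a real random variable $X$, called weights, and choose $\theta\in\mathbb R$. The \textit{threshold network model} $\mathcal G_n(X,\theta)$ is the random graph with adjacency matrix
\[
A_{ij}=\begin{cases}1,&\text{if $i\ne j$ and $X_i+X_j>\theta$},\\0,&\text{otherwise}.\end{cases}
\]

The model was proposed as a source of scale-free networks that needs neither growth nor preferential attachment \cite{CCDM,MMK}. The standard example has exponential weights and $\theta=\log n$; see \cite{MP} for the precise sense in which it is scale-free. Two basic spectral questions about a complex network are whether its eigenvectors are localized and how its eigenvalues are spaced. For other scale-free networks they have been explored numerically, e.g.\ in \cite{GKK,SKHB}.

For the threshold network model, Bose--Sen \cite{BS} studied the rank and Diaconis--Holmes--Janson \cite{DHJ} the Laplacian spectrum. Ide--Konno--Obata \cite{IKO} determined the multiplicities of the eigenvalues $0$ and $-1$ of $A$. For continuous weights symmetric about $\theta/2$ they showed that these account for half of the spectrum. See \cite{MMT} for a recent survey. We know of no earlier result on localization or level spacings for the other half.

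The purpose of this paper is to answer both questions in the following settings.
\begin{itemize}
\item For a class of weights that includes the continuous symmetric ones, with high probability \textit{every} eigenvector with eigenvalue $\lambda\ne0,-1$ occupies $\min\{\lambda^2,n\}$ vertices, up to logarithmic factors (Theorem \ref{thm:loc}).
\item For a fixed density, smooth and positive on an interval around $\theta/2$ and zero elsewhere, the transition in the range $\log n\ll\lambda\ll n$ occurs exactly at the order $\sqrt n$. Below it, eigenvalues are Poisson and eigenvectors concentrate. Above it, eigenvalues form a lattice and eigenvectors have an explicit spread-out profile. At the transition we obtain a Brownian carousel (Theorem \ref{thm:fixed}).
\item In the standard scale-free example the two phases overlap. Near $\lambda=n^\gamma$ with $1/4<\gamma<1/2$, a proportion $2-1/(2\gamma)$ of the eigenvectors spread evenly over a range of degree scales, and their eigenvalues form a lattice. Each of the others concentrates on at most two degree scales, and their eigenvalues form an independent Poisson process. For $0<\gamma\le1/4$ only the second kind survives (Theorem \ref{thm:exp}).
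\end{itemize}
Level statistics are always taken around a reference energy chosen at random in a window whose relative width tends to zero slowly. We do not treat them at a prescribed energy or at bounded energies.

We work with $2\times2$ transfer matrices; a related recursion for the characteristic polynomial appears in \cite{Fu}. The closest earlier results concern one-dimensional operators. The scale $\sqrt n$ is familiar from disordered harmonic chains \cite{MI}, and transitions between Poisson, carousel and lattice statistics are studied in \cite{KS,VV,KVV,DL}. Our exclusion of double resonances follows a classical scheme \cite{CKM}. The idea of reading Poisson statistics from the turns of a relative phase comes from \cite{AD,KN}, and was recently used for Bernoulli potentials by Han \cite{Han}. In the scale-free network the disorder ranges from negligible to strong within one sample. We handle this by an averaging estimate valid over very many localization lengths (Lemmas \ref{lem:ito} and \ref{lem:err}), and we recover the eigenvectors from the same phase by two convexity arguments.

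Section 2 describes the eigenvectors of a threshold graph by a phase function. Section 3 determines the localization length. Section 4 contains the estimates for the phase, from which Section 5 derives the limit theorems. Section 6 treats the scale-free example.

\section{Eigenvectors of threshold graphs}

Throughout, $X$ has a continuous distribution, and $c,C$ denote positive constants that may change from line to line. We relabel the vertices so that the numbers $t_i=|X_i-\theta/2|$ satisfy $0<t_1<\dots<t_n$. Put $s_i=1$ if $X_i>\theta/2$ and $s_i=0$ otherwise. Then $A_{ij}=s_{\max\{i,j\}}$ for $i\ne j$. Apart from its first term, $(s_i)$ is the creation sequence used in \cite{DHJ,IKO}.

For $\lambda\ne0,-1$ put $z=1/\lambda$, $\tilde z=z/(1+z)$ and
\[
M_0=\begin{bmatrix}1&z\\0&1\end{bmatrix},\qquad
M_1=\begin{bmatrix}1&0\\-\tilde z&1\end{bmatrix}.
\]
Starting from $\xi_0=(1,1)^{\mathsf T}$, define
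\begin{equation}\label{rec}
\xi_i=\begin{bmatrix}u_i\\y_i\end{bmatrix}=M_{s_i}\xi_{i-1},\qquad
v_i=\begin{cases}zy_i,&s_i=0,\\ \tilde zu_i,&s_i=1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:rec}
A number $\lambda\ne0,-1$ is an eigenvalue of $A$ if and only if $y_n=0$. In that case it is simple and $v$ is an eigenvector.
\end{lemma}

\begin{proof}
For arbitrary $v\in\mathbb R^n$ set $y_i=\sum_{j>i}s_jv_j$ and $u_i=y_i+\sum_{j\le i}v_j$. These are the unique sequences with
\[
u_0=y_0,\quad y_n=0,\quad u_i-u_{i-1}=(1-s_i)v_i,\quad y_i-y_{i-1}=-s_iv_i.
\]
Now $(Av)_i$ equals $y_i$ if $s_i=0$ and $u_i-v_i$ if $s_i=1$. Hence $Av=\lambda v$ is equivalent to \eqref{rec} with initial vector $y_0\xi_0$.
\end{proof}

\noindent{\bfseries Remark}\enspace
Exchanging $u$ and $y$ turns $M_s$ at $\lambda$ into $M_{1-s}$ at $-1-\lambda$. So the eigenvalues below $-1$ obey the same recursion, with the bits exchanged and the terminal direction rotated by $\pi/2$. Neither change affects our arguments, and all results hold also for the matrix $-1-A$. Moreover, a threshold graph has no eigenvalue in $[(-1-\sqrt2)/2,(-1+\sqrt2)/2]$ other than $0$ and $-1$ \cite{Gh}. We therefore assume $0<z\le5$ from now on.

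\bigskip

Let $(u(t),y(t))=(u_i,y_i)$ for $t_i\le t<t_{i+1}$, where $t_0=0$ and $t_{n+1}=\infty$. Given a continuous, piecewise $C^1$ function $h(t)$ that is constant for large $t$, define the amplitude $r>0$ and the \textit{phase} $\phi=\phi(t,z)$ by
\begin{equation}\label{polar}
(e^{-h/2}u,\,e^{h/2}y)=r(\sin\phi,\cos\phi),\qquad 0<\phi(0,z)<\pi/2.
\end{equation}
Between the points $t_i$ we have $\phi'=-\frac12h'\sin2\phi$ and $|(\log r)'|\le|h'|$. At $t_i$ the phase jumps to $F_{s_i}(\phi)$. Here $F_0$ and $F_1$ are the flows of the vector fields $\cos^2\phi$ and $\sin^2\phi$ for the respective times
\[
a_0=ze^{-h},\qquad a_1=\tilde ze^{h}.
\]
Let $\NN(E)$ be the number of eigenvalues of $A$ in $[E,\infty)$.

\begin{lemma}\label{lem:phase}
\begin{enumerate}
\item[\upshape(1)] $\partial_z\phi=(zr)^{-2}\sum_{t_i\le t}v_i^2$ and $\NN(1/z)=\lfloor\phi(\infty,z)/\pi+1/2\rfloor$.
\item[\upshape(2)] For $z<z'$, the integer $\lfloor(\phi(t,z')-\phi(t,z))/\pi\rfloor$ is nondecreasing in $t$ and is at most $\NN(1/z')-\NN(1/z)$.
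\item[\upshape(3)] If $0<\delta<z$ and $\Delta=\phi(t,z+\delta)-\phi(t,z-\delta)<\pi/2$, then $\partial_z\phi(t,z)\le(\tan\Delta)/(2\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $r^2\partial_z\phi=y\,\partial_zu-u\,\partial_zy$, and step $i$ of \eqref{rec} increases this by $v_i^2/z^2$. The eigenvalues correspond to $\phi(\infty,z)\in\pi/2+\pi\mathbb Z$, and $\phi(\infty,0)\in(0,\pi/2)$.

(2) The evolution of the phase is increasing in $\phi$, nondecreasing in $z$, and commutes with translation by $\pi$.

(3) Each step adds $z$ to $u/y$ or adds $\tilde z$ to $-y/u$. So for every constant $\phi_*$, the real rational function $\tan(\phi(t,\cdot)-\phi_*)$ is constant or preserves the upper half-plane. By its partial fraction expansion, its derivative is convex between poles. Take $\phi_*=\phi(t,z)$ and bound the derivative at $z$ by its mean over $[z-\delta,z+\delta]$. Finally use that $\tan$ is superadditive on $[0,\pi/2)$.
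\end{proof}

\section{Localization length}

Let $p(t)=\PP(X>\theta/2\mid|X-\theta/2|=t)$. In this section we assume that $p$ has bounded variation and is bounded away from $0$ and $1$. This holds with $p=1/2$ when $X$ is symmetric about $\theta/2$. It also holds for Cauchy and logistic weights with any threshold.

\begin{theorem}\label{thm:loc}
Under this assumption there is a constant $C$ such that, with probability tending to one, every unit eigenvector $v$ of $A$ with eigenvalue $\lambda\ne0,-1$ has the following properties.
\begin{enumerate}
\item[\upshape(1)] There is a set $J$ of at most $C\lambda^2\log n$ consecutive vertices with $\sum_{i\notin J}v_i^2\le1/n$.
\item[\upshape(2)] If $|\lambda|\ge C\log n$, then $\max_iv_i^2\le C\max\{\lambda^{-2}\log n,\,1/n\}$.
\end{enumerate}
\end{theorem}

We condition on $t_1,\dots,t_n$. The bits $s_i$ are then independent with means $p_i=p(t_i)$, and $\sum|p_{i+1}-p_i|\le C$. Let $M_J$ be the ordered product of the $M_{s_i}$ over an interval $J$ of indices.

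\begin{lemma}\label{lem:growth}
There is $\eta>0$ such that $\EE\|M_J^{\pm1}\xi\|^{-\eta}\le Ce^{-cz^2|J|}$ for all $J$, all unit vectors $\xi$ and all $0<z\le5$.
\end{lemma}

\begin{proof}
Conjugation by $\mathrm{diag}(1,-1)$ inverts both $M_0$ and $M_1$, so it suffices to treat $M_J$. For a step with parameter $p$, use \eqref{polar} with $e^{2h}=(1-p)/p$. The step multiplies $r^2$ by $1+a_0\sin2\phi+a_0^2\cos^2\phi$ or by $1-a_1\sin2\phi+a_1^2\sin^2\phi$. With $g_p=\sqrt{p(1-p)}$, it therefore multiplies $1/r$ on average by $1+z^2Q_p(\phi)+O(z^3)$, where
\[
Q_p=\tfrac38\sin^22\phi-\tfrac12\left(g_p\sin2\phi+p\cos^2\phi+(1-p)\sin^2\phi\right).
\]
The mean increment of $\phi$ is $g_pz+O(z^2)$. Since $Q_p$ has mean $-1/16$ over a period, there is a periodic $\chi_p$ with $g_p\chi_p'=-Q_p-1/16$ and $\chi_p(0)=0$. The function $r^{-1}(1+z\chi_p(\phi))$ is multiplied on average by $1-z^2/16+O(z^3)$. Replacing $p$ by $p'$ changes this function by a factor at most $e^{C|p-p'|}$. This proves the claim with $\eta=1$ for $z$ below some $z_*>0$. By Jensen's inequality $\eta$ may be decreased.

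Now fix $z\in[z_*,5]$ and a constant $p$. The matrices $M_0,M_1$ are parabolic with different fixed directions, so they generate a noncompact group with no finite invariant set of directions. By Furstenberg's theorem, $k^{-1}\EE\log\|M_{(0,k]}\xi\|$ has a positive limit, uniformly in $\xi$ \cite[Part A, Chapters II and III]{BL}. Hence $\sup_\xi\EE\|M_{(0,k]}\xi\|^{-\eta}<1$ for some $k$ and $\eta$. This persists under small changes of $z,p_1,\dots,p_k$. By compactness we obtain common $k,\eta$ and a common bound below $1$, valid for all blocks of length $k$ on which $p_i$ oscillates by less than a fixed amount. When $J$ is cut into blocks, only boundedly many violate this condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
(1) Cover $[1/n,5]$ by $O(\log n)$ intervals $[z_0,2z_0]\subset(0,5]$. Fix one and put $\ell=\lceil C_1z_0^{-2}\log n\rceil$ with $C_1$ large. We may assume $2\ell<n$. For a vertex $i$ let $M_+=M_{(i,i+\ell]}$ and $M_-=M_{(i-\ell,i]}^{-1}$. Let $Z_i$ be the set of $z\in[z_0,2z_0]$ such that
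\[
\|M_+\xi\|^2+\|M_-\xi\|^2\le n^4\quad\text{for some unit vector }\xi.
\]
If $i<\ell$, we omit $M_-$ and require $\xi$ to be parallel to $M_{(0,i]}\xi_0$. If $i>n-\ell$, we omit $M_+$ and require $\xi$ to be parallel to $M_{(i,n]}^{-1}(1,0)^{\mathsf T}$.

We claim that $\PP(z\in Z_i)\le n^{-5}$ for each $z$. In the two boundary cases this follows at once from Lemma \ref{lem:growth}. Otherwise let $e_\pm$ be the unit vectors most contracted by $M_\pm$. If $z\in Z_i$, then $\|\xi-e_\pm\|\le2n^2/\|M_\pm\|$ for suitable signs of $e_\pm$. According to which norm is larger, $\|M_+e_-\|\le3n^2$ or $\|M_-e_+\|\le3n^2$. As $M_+$ and $M_-$ are independent, Lemma \ref{lem:growth} gives the claim.

Each $Z_i$ is described by at most two polynomial inequalities of degree $O(n)$, so it is a union of $O(n)$ closed intervals. If $Z_i$ meets $Z_j$, an endpoint of one of these sets lies in the other. For $|i-j|\ge2\ell$ the sets are independent, so this has probability $O(n^{-4})$. With probability tending to one it happens for no such $i,j$ and no $z_0$.

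For a unit eigenvector, the proof of Lemma \ref{lem:rec} gives $|v_i|/5\le\|\xi_i\|\le3\sqrt n$ for all $i$. Thus $|v_i|\ge1/n$ implies $1/\lambda\in Z_i$. All such $i$ lie within distance $2\ell$ of each other, which proves (1).

(2) Let $k=\min\{n,\lfloor c_1z^{-2}/\log n\rfloor\}$ with $c_1$ small. In the coordinates of Lemma \ref{lem:growth}, the increments of $\log r$ are $O(z)$ and have conditional mean $O(z^2)$. The changes of $h$ contribute $O(1)$ in total. By Azuma's inequality and a union bound, with probability tending to one $\|M_J\|\le C$ for all $J$ with $|J|\le k$ and all $z\in n^{-2}\mathbb Z\cap(0,1]$. This extends to all $z\in[1/n,1]$ by expanding the product around the grid point below $z$. Hence the norms $\|\xi_i\|$ are comparable on any $k$ consecutive vertices.

If $k\ge C\log n$, Chernoff's inequality shows that, with probability tending to one, every such stretch contains at least $ck$ disjoint pairs $(i,i+1)$ with $s_i\ne s_{i+1}$. For these pairs $v_i^2+v_{i+1}^2=z^2y_i^2+\tilde z^2u_i^2$, while $v_j^2\le z^2\|\xi_j\|^2$ for all $j$. Therefore $v_j^2\le C/k$.
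\end{proof}

\section{Estimates for the phase}

From now on $X$ has a density $f$. Both $f$ and $\theta$ may depend on $n$, as do an energy $E$ and a cutoff $T$. Put
\[
\rho_0(t)=nf(\theta/2-t),\quad\rho_1(t)=nf(\theta/2+t),\quad\rho=\rho_0+\rho_1,\quad g=\sqrt{\rho_0\rho_1}.
\]
We assume that $\rho_0,\rho_1$ are positive and $C^2$ on $[0,T]$, with one-sided values at $0$. In \eqref{polar} we take $h=\frac12\log(\rho_0/\rho_1)$ on $[0,T]$ and keep $h$ constant afterwards. Put
\[
L=\int_0^Tg,\qquad D=\frac{L}{\pi E},\qquad h_1=\frac{Eh'}{g},\qquad\sigma(t)=\frac1L\int_0^{t\wedge T}g .
\]
We often use $\sigma\in[0,1]$ as the time variable, and write $t(\sigma)\in[0,T]$ for its inverse. We assume that for some $\eps=\eps_n\to0$ the following hold.
\begin{enumerate}
\item[(A1)] $\rho\le\eps Eg$ and $|h_1|\le\eps$ on $[0,T]$. Also $D\ge1/\eps$ and $\int_T^\infty\rho\ge\eps^{-3}$.
\item[(A2)] $\eps\log D\to0$ and $\int_0^T\nu\to0$, where $\nu=\eps|h'|+|h_1'|$.
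\item[(A3)] There is a partition of $(T,\infty)$ into intervals $J$ such that, with $n_s=\int_J\rho_s$,
\[
\sum_J\left(1+\min\{n_0,\,n_1,\,\sqrt{n_0n_1}/E\}\right)=o(D).
\]
\end{enumerate}
Note that $e^{\pm h}\le\eps E$. So $z,a_0,a_1$ are $O(\eps)$ when $z=O(1/E)$.

\begin{lemma}\label{lem:wkb}
Fix $C_0\ge2$.
\begin{enumerate}
\item[\upshape(1)] Let $W$ be the largest increase of the phase over $(T,\infty)$, among all values at $T$ and all $z\le C_0/E$. Then $\EE W=o(D)$.
\item[\upshape(2)] With probability tending to one, uniformly in $1/C_0\le zE\le C_0$, in $t\le t'\le T$ and in the initial vector,
\[
\phi(t')-\phi(t)=z\int_t^{t'}g+o(D),
\]
and $\sum_{t_i\le t}v_i^2=(1+o(1))\,z^2\int_0^tgr^2$ whenever $\int_0^tg\ge E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose $J$ contains $N_0$ zeros and $N_1$ ones. A run of equal bits moves the phase by less than $\pi$, so the increase over $J$ is at most $\pi(1+2\min\{N_0,N_1\})$. Changing the value of $h$ moves the phase by less than $\pi/2$, so the increase is also at most
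\[
\pi+\inf_hz(N_0e^{-h}+N_1e^h)=\pi+2z\sqrt{N_0N_1}.
\]
Take expectations and use (A3).

(2) Put $\delta=(\eps\log D)^{1/4}$ and cut $[0,T]$ into $O(D/\delta)$ intervals $J$ with $\delta E\le\int_Jg\le2\delta E$. By (A1), $\int_J|h'|\le2\eps\delta$ and $\int_J\rho_s\ge\delta/\eps$. By Chernoff's inequality, outside an event of probability $O(D/\delta)e^{-\delta^3/3\eps}=o(1)$, the numbers of zeros and of ones in every $J$ are within a factor $1\pm\delta$ of their means.

Then the sum of $a_0$ over the zeros in $J$, and that of $a_1$ over the ones, both equal $(1+O(\delta))z\int_Jg=O(\delta)$. So $\phi$ and $\log r$ vary by $O(\delta)$ on $J$. Since $\cos^2\phi+\sin^2\phi=1$, the increase of $\phi$ over $J$ is $(1+O(\delta))z\int_Jg$, and the sum of $v_i^2$ is $(1+O(\delta))z^2\int_Jgr^2$. Now sum over $J$. An incomplete interval adds $O(\delta)$ to the phase and a relative error $O(\delta)$ to the mass, because $r$ changes by a bounded factor over $1/\delta$ intervals.
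\end{proof}

Let $v$ be the unit eigenvector of an eigenvalue $\lambda>0$. Its \textit{profile} is the probability measure $m_\lambda=\sum_iv_i^2\delta_{\sigma(t_i)}$ on $[0,1]$. We also write $m_\lambda(\sigma)=\sum_{t_i\le t(\sigma)}v_i^2$.

\begin{lemma}\label{lem:weyl}
For $\mu>0$ and $\sigma\in[0,1]$ we have, in probability,
\[
\frac{\NN(\mu E)}D\to\frac1\mu,\qquad\frac1D\sum_{\lambda\ge\mu E}m_\lambda(\sigma)\to\frac\sigma\mu.
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the coordinates with $t_i\le t(\sigma)$. For $|\eta|<\mu$, let $\NN_\eta(\mu)$ count the eigenvalues of $A/E+\eta P$ in $[\mu,\infty)$. The eigenvalue equation of this matrix at $\mu$ is \eqref{rec}, with $zE=1/(\mu-\eta)$ up to time $\sigma$ and $zE=1/\mu$ afterwards. Counting as in Lemma \ref{lem:phase} and using Lemma \ref{lem:wkb}, we get
\[
\NN_\eta(\mu)/D\to\sigma/(\mu-\eta)+(1-\sigma)/\mu.
\]
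The case $\eta=0$ is the first assertion.

The function $\Phi(\eta)=\operatorname{tr}(A/E+\eta P-\mu)_+=\int_\mu^\infty\NN_\eta$ is convex, and $\sum_{\lambda\ge\mu E}m_\lambda(\sigma)$ is a subgradient at $0$. Since $\eta P$ moves each eigenvalue by at most $|\eta|$, we have $|\int_K^\infty(\NN_\eta-\NN_0)|\le|\eta|\NN_0(K-|\eta|)$ for large $K$. We may therefore integrate the limit above:
\[
(\Phi(\eta)-\Phi(0))/D\to\sigma\log\frac\mu{\mu-\eta}.
\]
By convexity the subgradients converge to the derivative $\sigma/\mu$.
\end{proof}

We now pass to the scale of individual eigenvalues. Let $U$ be uniform on $[0,1]$ and independent of the graph, let $\omega=\omega_n\to0$, and put
\begin{equation}\label{Xi}
x(\lambda)=D\left(\frac E\lambda-1-\omega U\right),\quad
\Xi_n=\sum_{\lambda>0}\delta_{x(\lambda)},\quad
\widehat\Xi_n=\sum_{\lambda>0}\delta_{(x(\lambda),m_\lambda)}.
\end{equation}
By monotonicity, Lemma \ref{lem:weyl} holds uniformly in $\mu\in[1/2,2]$ and $\sigma$, with errors at most some $\delta_n\to0$, on events $\Omega_n$ of probability tending to one. We include in $\Omega_n$ the event of Lemma \ref{lem:wkb}, where from now on $C_0=2$. We say that $\omega\to0$ \textit{slowly} if $\omega\gg\delta_n+(1+\EE W)/D$, and we assume this. Averaging over $U$ then gives, for every bounded interval $I$,
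\begin{equation}\label{mean}
\EE[\Xi_n(I);\Omega_n]\to|I|,\qquad
\EE\Big[\sum_{x(\lambda)\in I}m_\lambda(\sigma);\Omega_n\Big]\to\sigma|I|.
\end{equation}

Put $z=(1+\omega U)/E$, $z_x=z+\pi x/L$ and $\phi_x=\phi(\cdot,z_x)$, where $x$ lies in a fixed interval $[-x_*,x_*]$. Thus $x(1/z_x)=x$. Put $\tau(t)=z^2\int_0^t\rho$. By (A1),
\begin{equation}\label{small}
\tau'\le C\eps gz,\qquad\sigma'\le C\eps gz,\qquad\tau(T)\le C\eps D.
\end{equation}
We reveal $U$ at time $0$ and $(t_i,s_i)$ at time $t_i$. Vertices of type $s$ then arrive with intensity $R_{t-}\rho_s(t)$, where $R_t=\#\{i:t_i>t\}/\int_t^\infty\rho$. This is a martingale with mean $1$ and variance at most $\eps^3$ on $[0,T]$. Let $\Lambda=\Lambda_n\to\infty$ be a level to be chosen.

To remove the oscillating part of the drift, set $\psi_x=\phi_x+\chi(t,\phi_x)$ with
\[
\chi(t,\phi)=-\frac z4\left(\sin2\phi+e^{-h}\cos^4\phi+e^h\sin^4\phi\right)-\frac{h'}{4gz}\cos2\phi .
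\]
Here $\chi=O(\eps)$ and $\partial_t\chi=O(\nu)$, and the same holds for their derivatives in $\phi$. The map $\phi\mapsto\phi+\chi$ is increasing and commutes with translation by $\pi$, so Lemma \ref{lem:phase}(2) also holds for $\psi$. Let $\zeta$ be the first time at which $t=T$, or $|R_t-1|>\eps$, or $\psi_{x_*}-\psi_{-x_*}\ge\Lambda$.

Fix $x_0,\dots,x_d$ and put $\alpha_j=\psi_{x_j}-\psi_{x_0}$ for $1\le j\le d$. Define
\begin{gather*}
w=\Big(D^{-2}+\sum_j\sin^2\alpha_j\Big)^{1/2},\qquad
\mathcal E=\eps+\int_0^T\nu+\eps\int_0^\zeta w\,d\tau,\\
\mathcal AG=\frac14\sum_{j,l}\sin\alpha_j\sin\alpha_l\cos(\alpha_j-\alpha_l)\,\partial_j\partial_lG.
\end{gather*}

\begin{lemma}\label{lem:ito}
Suppose that $|\nabla G|\le K$ with $K\ge1$, and $|\nabla^kG|\le Cw^{1-k}$ for $k=2,3,4$, on the set $\max|\alpha_j|\le\Lambda+1$. Then there is a martingale $\mathcal M$ starting at $0$ such that, for all $t\le\zeta$,
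\[
G(\alpha(t))-G(0)=\int_0^t\sum_j\pi(x_j-x_0)\partial_jG\,d\sigma+\int_0^t\mathcal AG\,d\tau+\mathcal M_t+O(K\mathcal E).
\]
\end{lemma}

\begin{proof}
In the next three displays, the error bounds also hold after one differentiation in $\phi$. At the parameter $z$, Taylor's formula gives
\begin{align*}
\sum_s\rho_s(F_s-\phi)={}&g(z-z^2/2)+O(\eps\tau')\\
&+z^2\left(\tfrac12g\cos2\phi-\rho_1\sin\phi\cos^3\phi+\rho_0\sin^3\phi\cos\phi\right),
\end{align*}
and consequently
\[
\sum_s\rho_s\left(\chi(t,F_s)-\chi(t,\phi)\right)=gz\,\partial_\phi\chi+O(\eps\tau').
\]
By the choice of $\chi$, these two expressions add up to $g(z-z^2/2)+\frac12h'\sin2\phi+O(\eps\tau')$. We multiply by $R=1+O(\eps)$ and add the motion between the jumps. This shows that the drift of $\psi_0$ is
\[
Rg(z-z^2/2)+O(\eps\tau'+\nu).
\]
With $\chi$ kept fixed, the derivative of the drift with respect to the parameter $z_x$ is $R\sum_s\rho_s(1+O(\eps))\partial_zF_s=g(1+O(\eps))$. The drift is $\pi$-periodic in the phase. Using \eqref{small} we conclude that
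\begin{align*}
\text{drift of }\alpha_j&=\pi(x_j-x_0)\sigma'+O(\eps\sigma'+\eps w\tau'+\nu),\\
\text{drift of }\psi_{x_0}&=gz(1+O(\eps))+O(\nu).
\end{align*}

Similarly, at a vertex of type $s$ the phase $\psi_{x_0}$ jumps by $O(a_s)$, and $\alpha_j$ jumps by
\[
(-1)^{s+1}a_s\left(\sin\alpha_j\sin(2\psi_{x_0}+\alpha_j)+O(\eps w+1/D)\right).
\]
These jumps are $O(\eps w)$, and $\sum_s\rho_sa_s^2=(1+O(\eps))\tau'$. Expanding $G$ to second order, we find that the drift of $G(\alpha)$ is
\[
\sum_j\pi(x_j-x_0)\partial_jG\,\sigma'+\left(\mathcal AG+\operatorname{Re}(He^{4i\psi_{x_0}})\right)\tau'
+K\,O(\eps\sigma'+\eps w\tau'+\nu+\tau'/D),
\]
where $H=-\frac14\sum_{j,l}\sin\alpha_j\sin\alpha_l\,e^{i(\alpha_j+\alpha_l)}\partial_j\partial_lG$. By \eqref{small} the last term integrates to $O(K\mathcal E)$.

It remains to remove the term containing $H$. We have $|\nabla^kH|\le Cw^{1-k}$ for $k=0,1,2$. The factor $z\rho/g=2z\cosh h$ is $O(\eps)$ and has derivative $O(\nu)$. So the process
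\[
\frac{z\rho}{4ig}\,H(\alpha)\,e^{4i\psi_{x_0}}
\]
is $O(\eps)$. Its second-order jump terms contribute $O(\eps w\tau')$ to its drift. By the formulas above, that drift equals $He^{4i\psi_{x_0}}\tau'+O(\eps\sigma'+\eps w\tau'+\nu)$. Subtracting the real part of this process from $G(\alpha)$ completes the proof.
\end{proof}

The total time $\tau(T)$ may be a power of $n$ while $1/\eps$ is only a power of $\log n$. The next lemma shows that $\mathcal E$ is nevertheless small.

\begin{lemma}\label{lem:err}
Suppose that $\Lambda^3(\eps\log D+\int_0^T\nu)\to0$. Then
\[
\Lambda\,\EE\mathcal E\to0,\qquad\PP(\zeta<T)\to0,\qquad\EE\int_0^\zeta\sin^2\alpha_j\,d\tau\le C\Lambda^2.
\]
\end{lemma}

\begin{proof}
It suffices to take $d=1$. Choose $G$ with $G''=1/w$ and $G(0)=G'(0)=0$. Then Lemma \ref{lem:ito} applies with $K=C\Lambda\log D$. Also $|G|\le C\Lambda^2\log D$ and $4\mathcal AG=\sin^2\alpha/w\ge w-1/D$. Taking expectations,
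\[
\EE\int_0^\zeta w\,d\tau\le C\Lambda^2\log D+C\Lambda\eps\log D\;\EE\int_0^\zeta w\,d\tau .
\]
The last term can be absorbed into the left side, and the first assertion follows. The choice $G=\alpha^2$ gives the third. The choice $G=\alpha$ gives
\begin{equation}\label{mart}
\alpha(t)=\pi(x_1-x_0)\sigma(t)+\mathcal M_t+O(\mathcal E),\qquad t\le\zeta,
\end{equation}
where $\mathcal M$ has jumps $O(\eps)$ and $d\langle\mathcal M\rangle\le C\,d\tau$. So the nonnegative process $\psi_{x_*}-\psi_{-x_*}$ reaches $\Lambda$ by time $\zeta$ with probability $O(1/\Lambda)$. By Doob's inequality, $|R-1|$ exceeds $\eps$ with probability at most $\eps$.
\end{proof}

We choose $\Lambda$ as in Lemma \ref{lem:err}. Stopping at $\zeta$ then has no effect on limits in distribution.

\section{Limit theorems}

The limit is governed by the function
\[
\tau_n(\sigma)=E^{-2}\int_0^{t(\sigma)}\rho,\qquad0\le\sigma\le1,
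\]
which counts vertices in units of the localization length $E^2$. It agrees with $\tau$ up to a constant factor $1+o(1)$. Point processes carry the vague topology and profiles the weak topology.

We first consider the case where $\tau_n$ has a finite limit $\tau_*$. Let $Z$ be a complex Brownian motion with independent standard real and imaginary parts, put $B_\sigma=Z_{\tau_*(\sigma)/2}$, and solve
\begin{equation}\label{sde}
d\Theta_x=2\pi x\,d\sigma+\operatorname{Re}\left((e^{-i\Theta_x}-1)\,dB\right),\qquad\Theta_x(0)=0.
\end{equation}
Let $U'$ be uniform on $[0,1]$ and independent of everything else. Denote by $\mathrm{Car}(\tau_*)$ the point process with counting function $x\mapsto\lfloor\Theta_x(1)/2\pi+U'\rfloor$. It is the Brownian carousel of \cite{VV,KVV} with a uniform boundary condition. For $\tau_*=0$ it is a uniformly shifted copy of $\mathbb Z$.

\begin{theorem}\label{thm:car}
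Assume {\upshape(A1)--(A3)} and let $\omega\to0$ slowly. If $\tau_n$ converges uniformly to an absolutely continuous function $\tau_*$, then $\Xi_n\Rightarrow\mathrm{Car}(\tau_*)$.
\end{theorem}

\begin{proof}
Take $x_0=0$. By \eqref{mart} and the bounds on the jumps and the bracket of $\mathcal M$, the processes $2\alpha_j$ are tight with continuous limits. By Lemmas \ref{lem:ito} and \ref{lem:err}, every limit solves the martingale problem of \eqref{sde}. This problem is well posed because the coefficients are Lipschitz. Thus $2(\phi_x(T)-\phi_0(T))\Rightarrow\Theta_x(1)$ in the sense of finite-dimensional distributions.

Let $\vartheta(z)$ be the phase at time $T$ that the remaining vertices carry to $\pi/2$, and put $Y_x=2(\phi_x(T)-\vartheta(z_x))$. By Lemma \ref{lem:phase},
\[
\Xi_n(x,x']=\lfloor Y_{x'}/2\pi\rfloor-\lfloor Y_x/2\pi\rfloor.
\]
The function $\vartheta$ is monotone with total variation at most $W$ on $(0,2/E]$. Averaging over $U$ gives $\EE|\vartheta(z_x)-\vartheta(z_0)|\le|x|\,\EE W/(\omega D)\to0$. So along a subsequence $(e^{iY_0},(Y_x-Y_0)_{x\in\mathbb Q})$ converges to some $(e^{iY},\Theta)$, where $\Theta=(\Theta_x(1))_{x\in\mathbb Q}$. It remains to show that $Y$ is uniform modulo $2\pi$ and independent of $\Theta$. We adapt Furstenberg's argument for circle extensions \cite{Fur}.

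Fix an integer $k\ne0$ and put $\Phi(\Theta)=\EE[e^{ikY}\mid\Theta]$. Shifting $x$ by $q\in\mathbb Q$ amounts to shifting $U$ by $q/(\omega D)\to0$. Hence $(e^{i(Y+\Theta_q)},\Theta^q)$ has the same law as $(e^{iY},\Theta)$, where $\Theta^q=\Theta_{q+\cdot}-\Theta_q$. Since $\Theta^q$ and $\Theta$ determine each other,
\begin{equation}\label{cocycle}
\Phi(\Theta^q)=e^{ik\Theta_q}\Phi(\Theta).
\end{equation}

We realize $\Theta_x$ as $\varphi_x-\varphi_0$, where $d\varphi_x=2\pi x\,d\sigma+\operatorname{Re}(e^{-i\varphi_x}dB)$ and $\varphi_x(0)=0$. The process $B^q=\int e^{-2\pi iq\sigma}dB$ has the law of $B$, and replacing $B$ by $B^q$ turns $\varphi_x$ into $\varphi_{q+x}-2\pi q\sigma$. By \eqref{cocycle}, the functional $\Gamma(B)=\Phi(\Theta)e^{-ik\varphi_0(1)}$ satisfies $\Gamma(B^q)=e^{2\pi ikq}\Gamma(B)$.

By the Riemann--Lebesgue lemma, the Gaussian pair $(B,B^q)$ converges to an independent pair as $q\to\infty$. Approximating $\Gamma$ in $L^2$ by continuous functionals, we see that
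\[
\EE\big[\Gamma(B^q)\overline{\Gamma(B)}\big]=e^{2\pi ikq}\,\EE|\Gamma(B)|^2
\]
converges as $q\to\infty$ in $\mathbb Q$. This forces $\Gamma=0$, and so $\Phi=0$.
\end{proof}

Next we allow part of the graph to be much longer than the localization length. For $\kappa\in[0,1]$ let $\Pi_\kappa$ be the union of the following two independent marked point processes:
\begin{itemize}
\item the lattice $\kappa^{-1}(\mathbb Z+U')$, each point being marked with the uniform distribution on $[0,\kappa]$ (it is empty if $\kappa=0$);
\item a Poisson process of intensity $1-\kappa$, each point $x$ being marked with $\delta_{\sigma_x}$, where the $\sigma_x$ are independent and uniform on $[\kappa,1]$.
\end{itemize}

\begin{theorem}\label{thm:mix}
Assume {\upshape(A1)--(A3)} and let $\omega\to0$ slowly. Suppose that either $\kappa=1$ and $\tau_n(1)\to0$, or $\kappa<1$ and
\[
\tau_n(\sigma)\to0\ \text{ for }\sigma<\kappa,\qquad\inf_{[\sigma,1]}\tau_n'\to\infty\ \text{ for }\sigma>\kappa.
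\]
Then $\widehat\Xi_n\Rightarrow\Pi_\kappa$.
\end{theorem}

\begin{proof}
For an interval $I=(x,x']$ with rational endpoints put $b_I=(\psi_{x'}-\psi_x)/\pi$, stopped at $\zeta$, and $K_I=\lfloor b_I\rfloor$. We regard them as functions of $\sigma$. The jumps of $b_I$ are $O(\eps)$, and $K_I$ is nondecreasing. By \eqref{mart},
\begin{equation}\label{early}
b_I(\sigma)\to|I|\sigma\quad\text{in $L^1$ for }\sigma<\kappa.
\end{equation}
Also, uniformly over stopping times $\sigma_1\le\sigma_2\le1$ and events $S$ known at time $\sigma_1$,
\begin{equation}\label{opt}
\EE\left[b_I(\sigma_2)-b_I(\sigma_1)-|I|(\sigma_2-\sigma_1);S\right]\to0.
\end{equation}
If $\kappa=1$, Theorem \ref{thm:car} gives the limit of $\Xi_n$ and we go directly to Step 4. So let $\kappa<1$.

\textit{Step 1: the jumps of $K_I$ are separated.}
Let $\zeta_j$ be the time at which $K_I$ reaches $j$, so that $j\le b_I(\zeta_j)\le j+C\eps$ when $\zeta_j\le1$. Optional stopping in \eqref{mart} gives
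\[
\EE(K_I(1)-j)_+\le(|I|+1)\PP(K_I(1)\ge j)+o(1/\Lambda).
\]
Summing over $j\le\Lambda$ shows that $\EE K_I(1)^2$ is bounded. Applying \eqref{opt} between $\zeta_j$ and $(\zeta_j+\delta)\wedge1$ gives
\begin{equation}\label{sep}
\PP\left(\zeta_{j+1}\le(\zeta_j+\delta)\wedge1\right)\le|I|\delta+o(1).
\end{equation}

\textit{Step 2: after time $\kappa$ the fractional part vanishes.}
We claim that
\begin{equation}\label{frac}
\EE\int_\kappa^1(b_I-K_I)\,d\sigma\to0.
\end{equation}
Let $\Lambda$ grow so slowly that $\Lambda^2=o(\inf_{[\sigma,1]}\tau_n')$ for every $\sigma>\kappa$. Lemma \ref{lem:err} then gives $\EE\int_\kappa^1\sin^2(\pi b_I)\,d\sigma\to0$. So we only have to exclude fractional parts near $1$.

Fix $\sigma\le1-\delta$ and let $S$ be the event $b_I(\sigma)-K_I(\sigma)\ge1-\delta^2$. On $S$, the process $b_I$ gains at most $\delta^2+C\eps$ up to and including the next jump of $K_I$. By \eqref{opt}, the probability that $S$ occurs and $K_I$ has no jump in $(\sigma,\sigma+\delta)$ is at most $\delta/|I|+o(1)$. The probability of such a jump, integrated over $\sigma$, is at most $\delta\,\EE K_I(1)$. Letting $\delta\to0$ proves \eqref{frac}.

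\textit{Step 3: the eigenvalues.}
Pass to a subsequence along which all the measures $dK_I$ and all the numbers $\Xi_n(I)$ converge jointly in law. Write $K_I^*$ for the limiting counting functions. By \eqref{sep} they have unit jumps. By \eqref{frac} and right-continuity, $K_I^*(\sigma)$ is additive in $I$ for $\kappa\le\sigma<1$. In particular, disjoint intervals have no common jump after time $\kappa$, since an interval containing them has unit jumps. By \eqref{opt}, \eqref{frac} and the second moment bound, the processes $K_I^*(\sigma)-|I|\sigma$ on $[\kappa,1)$ are centred martingales in their joint filtration.

Watanabe's theorem states that counting processes with unit jumps, no common jumps and deterministic continuous compensators are independent Poisson processes, independent of the initial $\sigma$-field \cite[Chapter II]{Br}. So the increments of the $K_I^*$ after time $\kappa$ count the points $(x,\sigma_x)$ of a unit Poisson process on $\mathbb R\times(\kappa,1)$. This process is independent of the point process $I\mapsto K_I^*(\kappa)$, which has intensity $\kappa$.

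If $\kappa>0$, then \eqref{early} gives $K_I^*(\kappa-)=\lceil\kappa|I|\rceil-1$, and the jump at $\kappa$ is at most one. Hence $K_I^*(\kappa)\le1$ if $|I|<1/\kappa$, and $K_I^*(\kappa)\ge1$ if $|I|>1/\kappa$. This point process is therefore a translate of $\kappa^{-1}\mathbb Z$. The translation is uniform because the intensity is constant.

By Lemma \ref{lem:phase}(2), the limit of $\Xi_n(I)$ is at least $K_I^*(1-)$, whose mean is $|I|$. By \eqref{mean} and Fatou's lemma the two are equal. This identifies the limit of $\Xi_n$.

\textit{Step 4: the eigenvectors.}
Use Skorokhod's representation and pass to a further subsequence. We may then assume that almost surely the limits above hold, that $\Omega_n$ occurs and $\zeta=T$ for large $n$, and that $b_I(\sigma)$ converges for all $I$ and almost all $\sigma$. Its limit is $|I|\sigma$ for $\sigma<\kappa$ and $K_I^*(\sigma)$ for $\sigma>\kappa$.

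Let $x$ be a point of the limit process, and let $\lambda$ be the eigenvalue with $x(\lambda)\to x$. At this eigenvalue put $V(\sigma)=\int_0^\sigma r^2\,d\sigma'$. Lemmas \ref{lem:phase}(1) and \ref{lem:wkb}(2) give $\partial_x\phi=(1+o(1))\pi V/V'$, uniformly for $\sigma$ bounded away from $0$. Hence for fixed $\sigma\in(0,1)$,
\begin{equation}\label{mass}
m_\lambda(\sigma)\le(1+o(1))\frac{V(\sigma)}{V(1)},\qquad
\log\frac{V(1)}{V(\sigma)}=(1+o(1))\int_\sigma^1\frac{\pi\,d\sigma'}{\partial_x\phi(\sigma')}.
\end{equation}

Apply Lemma \ref{lem:phase}(3) to shrinking intervals $I$ that are nearly centred at $x$. For almost every $\sigma'<\kappa$ it gives $\limsup\partial_x\phi(\sigma')\le\pi\sigma'$. If $x$ is a Poisson point and $\kappa<\sigma'<\sigma_x$, then $K_I^*(\sigma')=0$ for small $I$. So $\partial_x\phi(\sigma')\to0$ for almost every such $\sigma'$. By \eqref{mass} and Fatou's lemma, $\limsup m_\lambda(\sigma)\le\sigma/\kappa$ for $\sigma<\kappa$, and at a Poisson point $m_\lambda(\sigma)\to0$ for $\sigma<\sigma_x$. In both cases
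\begin{equation}\label{upper}
\limsup m_\lambda(\sigma)\le\bar m_x(\sigma),
\end{equation}
where $\bar m_x$ is the distribution function of the mark of $x$ in $\Pi_\kappa$.

Finally, $\EE\sum_{x\in I}\bar m_x(\sigma)=\sigma|I|$, which is also the limit of the corresponding mean in \eqref{mean}. The sums in \eqref{mean} are dominated by $\Xi_n(I)\mathbf 1_{\Omega_n}$, which converges in $L^1$ by Scheff\'e's lemma. So \eqref{upper} forces $m_\lambda(\sigma)\to\bar m_x(\sigma)$ in probability.
\end{proof}

We now apply these theorems to a fixed $X$ and a fixed $\theta$. Write $f_0(t)=f(\theta/2-t)$ and $f_1(t)=f(\theta/2+t)$. Assume that for some $t_*\in(0,\infty]$ both are positive and $C^2$ on $[0,t_*)$, and that one of them vanishes on $(t_*,\infty)$. This covers Gaussian, exponential, Pareto and uniform weights whenever $\theta/2$ is interior to the support. In \eqref{Xi} and in the profiles we use
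\[
D=\frac{n}{\pi E}\int_0^\infty\sqrt{f_0f_1},\qquad
\sigma(t)=\int_0^t\sqrt{f_0f_1}\Big/\int_0^\infty\sqrt{f_0f_1},
\]
and $t(\sigma)\in[0,t_*]$ is the inverse function.

\begin{theorem}\label{thm:fixed}
Under these assumptions let $E/\log n\to\infty$ and $E/n\to0$. Then $\NN(E)/D\to1$ in probability, and the following hold when $\omega\to0$ slowly.
\begin{enumerate}
\item[\upshape(1)] If $E/\sqrt n\to0$, then $\widehat\Xi_n\Rightarrow\Pi_0$.
\item[\upshape(2)] If $E/\sqrt n\to c_0\in(0,\infty)$, then $\Xi_n\Rightarrow\mathrm{Car}(\tau_*)$ with $\tau_*(\sigma)=c_0^{-2}\,\PP(|X-\theta/2|\le t(\sigma))$.
\item[\upshape(3)] If $E/\sqrt n\to\infty$, then $\widehat\Xi_n\Rightarrow\Pi_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $T<t_*$, conditions (A1) and (A2) hold with $\eps=C_T(1/E+E/n+n^{-1/3})$. They still hold if $T\uparrow t_*$ slowly enough. Then (A3) holds with the single interval $(T,\infty)$, because $\min\{n_0,n_1\}=o(n)$. The present $D$ is asymptotic to that of Section 4, and the two functions $\sigma$ differ uniformly by $o(1)$. Neither difference affects the limits.

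In case (1), $\tau_n'=\rho L/(gE^2)\ge2L/E^2\to\infty$. In case (2), $\tau_n\to\tau_*$ uniformly, and $\tau_*$ is increasing, continuous on $[0,1]$ and $C^1$ on $[0,1)$. In case (3), $\tau_n(1)\le n/E^2\to0$. Apply Lemma \ref{lem:weyl} and Theorems \ref{thm:car} and \ref{thm:mix}.
\end{proof}

The critical statistics come arbitrarily close to the bulk statistics of any Gaussian $\beta$-ensemble.

\begin{corollary}
Let $\beta,Q>0$ and $\theta=0$, and let $f(\pm t)=\frac12\mp\frac12\sqrt{1-e^{-2Qt}/4}$ for $0<t<1$. As $Q\to\infty$, the limit in Theorem \ref{thm:fixed}{\upshape(2)} with $c_0^2=\beta/(8Q)$ converges to the $\mathrm{Sine}_\beta$ process, scaled to intensity one.
\end{corollary}

\begin{proof}
Here $\tau_*=t/c_0^2$ and $\sigma=(1-e^{-Qt})/(1-e^{-Q})$. In the time $t'=\tau_*/2$, equation \eqref{sde} is the stochastic sine equation of \cite{VV}, with speed $\frac\beta4e^{-\beta t'/4}$ and parameter $2\pi x/(1-e^{-Q})$, run until $t'=4Q/\beta$. Its solutions are monotone in the parameter, have mean proportional to it, and converge as $t'\to\infty$ to $2\pi$ times the counting function of $\mathrm{Sine}_\beta$ \cite[Section 2]{VV}.
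\end{proof}

\section{Exponential threshold model}

We finish with the standard scale-free example, in which $\PP(X>x)=e^{-x}$ for $x\ge0$ and $\theta=\log n$. Let $E=n^\gamma$. In \eqref{Xi} and in the profiles we use
\[
D=\frac{\sqrt n\log E}{\pi E},\qquad\sigma(t)=\min\left\{\frac t{\log E},\,1\right\}.
\]
A vertex at position $\sigma<1$ has expected degree asymptotic to $\sqrt n\,E^{\pm\sigma}$. So the profile records how an eigenvector is distributed over the scales of degree.

\begin{theorem}\label{thm:exp}
Let $0<\gamma<1/2$ and $\kappa=\max\{0,\,2-1/(2\gamma)\}$. Then $\NN(E)/D\to1$ in probability, and $\widehat\Xi_n\Rightarrow\Pi_\kappa$ when $\omega\to0$ slowly.
\end{theorem}

\begin{proof}
For $t<\theta/2$ we have $\rho_0=\sqrt n\,e^t$ and $\rho_1=\sqrt n\,e^{-t}$. Hence $g=\sqrt n$, $h=t$ and $h_1=E/\sqrt n$. Take $T=\log E-2\log\log n$. Then (A1) and (A2) hold with $\eps=2/\log^2n$.

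For (A3), cut $(T,\log E]$ into $O(\log\log n)$ intervals of length at most $1$. On each of them $\sqrt{n_0n_1}=O(\sqrt n)$. On the remaining half-line $n_1=\sqrt n/E$. The sum in (A3) is thus $O(\sqrt n\,E^{-1}\log\log n)=o(D)$.

Since $T\sim\log E$, the normalizations agree asymptotically with those of Section 4. Finally,
\[
\tau_n(\sigma)=2\sqrt n\,E^{-2}\sinh(\sigma T).
\]
This function is convex, and for $\sigma>0$ both it and its derivative equal $n^{1/2-2\gamma+\gamma\sigma+o(1)}$. Apply Lemma \ref{lem:weyl} and Theorem \ref{thm:mix}.
\end{proof}

\noindent{\bfseries Remark}\enspace
For $\gamma>1/4$, the eigenvectors of the lattice eigenvalues spread over the degrees between $n/E^2$ and $E^2$. Each eigenvector of a Poisson eigenvalue sits, up to factors $n^{o(1)}$, at degrees $d$ and $n/d$ for a single $d$ between $E^2$ and $\sqrt n\,E$. Both kinds occupy $o(n)$ vertices, so the distinction between them is one of degree scales.

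\bigskip

The coexistence is visible in the spacings of a single sample graph.

\begin{corollary}
In the setting of Theorem \ref{thm:exp}, consider the gaps between consecutive values of $DE/\lambda$ for the eigenvalues $\lambda\in[E/(1+\omega),E]$. The proportion of gaps exceeding $\ell>0$ converges in probability to
\[
\begin{cases}\left(1-\kappa(1-\kappa)\ell\right)e^{-(1-\kappa)\ell},&\text{if }\kappa\ell<1,\\0,&\text{if }\kappa\ell>1.\end{cases}
\]
In particular, for $\gamma>1/4$ the limiting spacing distribution has an atom of mass $\kappa e^{1-1/\kappa}$ at $1/\kappa$.
\end{corollary}

\begin{proof}
A fixed translation changes the conditional law of $\Xi_n$ given the graph by $O(1/\omega D)$ in total variation. So every subsequential limit of this conditional law is a random stationary law, and its mean is the law of the unmarked $\Pi_\kappa$. That law is ergodic, being a factor of the product of a circle rotation and a mixing flow. It is therefore extremal, and the conditional law converges to it in probability.

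Applying this to the event $\Xi_n(0,\ell]=0$, we get
\[
\frac1{\omega D}\sum_{\text{gaps}}(\text{gap}-\ell)_+\to(1-\kappa\ell)_+e^{-(1-\kappa)\ell}.
\]
Here we used that on $\Omega_n$ the two incomplete gaps at the ends have length $o(\omega D)$. The number of gaps is $(1+o(1))\omega D$. Both sides are convex in $\ell$, so we may differentiate.
\end{proof}

\end{document}
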